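# Smoothed sparsity and the random error of ℓ_p-penalized empirical risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat\lambda^\varepsilon$ minimize an empirical risk penalized by $\varepsilon\|\lambda\|_p^p$ over the linear combinations $f_\lambda$ of $N$ bounded functions, and let $\lambda^\varepsilon$ be its population version. The loss is smooth and locally strongly convex, and $1\le p\le p_N:=1+(\log N-1)^{-1}$. With no condition on correlations in the dictionary, we bound $\|f_{\hat\lambda^\varepsilon}-f_{\lambda^\varepsilon}\|^2_{L_2}$ by a multiple of $(\mathfrak d+t)/n$ with probability $1-e^{-t}$, provided $\varepsilon$ exceeds either this bound or a multiple of $\sqrt{(\log N+t)/n}$. Here $\mathfrak d$ is an explicit sum of $N$ one-dimensional Gaussian integrals. For quadratic loss and $\sqrt{\log N/n}\lesssim\varepsilon\lesssim1$, we prove a lower bound for every prescribed population solution with $\ell_1$-norm in $[N^{-1},1]$. In the range $\log N\lesssim\mathfrak d\le1/\varepsilon$, it matches the upper bound up to constant factors, one of which rescales the Gaussian variable. For $p=p_N$ and $N\ge n$, approximate sparsity passes from $\lambda^\varepsilon$ to $\hat\lambda^\varepsilon$ when $\log N/\sqrt n\lesssim\varepsilon\le1$, and examples with $N=n$ show that this threshold has the optimal order. For $p=1$, even exact sparsity of $\lambda^\varepsilon$ is insufficient. This answers two questions of Koltchinskii.

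*MSC:* 62G99; 62J07; 60E15

*Keywords:* Penalized empirical risk; $\ell_p$-penalty; LASSO; Sparsity; Šidák's inequality

## 1. Introduction

Consider $n$ independent observations $(X_i,Y_i)$ with a common law $P$ on $S\times T$. Write $P_n$ for their empirical measure, $\Pi$ and $\Pi_n$ for the marginals on $S$, and $\|\cdot\|_\Pi$, $\|\cdot\|_{\Pi_n}$ for the corresponding $L_2$-norms. A dictionary $h_1,\dots,h_N:S\to[-1,1]$, $N\ge8$, generates the functions $f_\lambda:=\sum_j\lambda_jh_j$. Given a loss $\ell(y,u)\ge0$, convex in $u$, put $(\ell\bullet f)(x,y):=\ell(y,f(x))$ and
$$F(\lambda):=P(\ell\bullet f_\lambda)+\varepsilon\|\lambda\|_p^p,\qquad F_n(\lambda):=P_n(\ell\bullet f_\lambda)+\varepsilon\|\lambda\|_p^p .$$
Let $\lambda^\varepsilon$ and $\hat\lambda^\varepsilon$ be arbitrary minimizers of $F$ and $F_n$ over $\mathbb R^N$. We assume that the unpenalized risk has a minimizer, fix one, call it $\lambda^0$, and set $\mathcal E(f):=P(\ell\bullet f)-P(\ell\bullet f_{\lambda^0})$.

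Throughout, $1\le p\le p_N$. Hence $p\le2$, $q:=p/(p-1)\ge\log N$ and $\|\lambda\|_1\le e\|\lambda\|_p$. For $J\subset\{1,\dots,N\}$, denote
$$d(J):=\#J,\qquad \Lambda_J:=\sum_{j\notin J}|\lambda_j^\varepsilon|,\qquad \gamma_d(\lambda):=\min_{d(J)=d}\sum_{j\notin J}|\lambda_j| .$$

Fast rates for $\mathcal E(f_{\hat\lambda^\varepsilon})$ are usually proved under restricted eigenvalue or compatibility conditions [2,7], and for the LASSO they can fail without such conditions [6]. Koltchinskii [10] found that the *random error*, which compares $\hat\lambda^\varepsilon$ with $\lambda^\varepsilon$, depends much less on the dictionary. Let $d=d(J)$ and
$$\varepsilon_J:=\sqrt{\frac{A\log N}n}\vee\Big(U(J)\frac{\log N}n\wedge\sqrt{\frac dn}\Big),$$
where $U(J)$ is the largest sup-norm of the residuals of the $h_j$ after projection on the span of $\{h_i:i\in J\}$. Suppose that $N$ is at least a power of $n$, $p=p_N$ and $\varepsilon\gtrsim\varepsilon_J\log N$. Theorem 6 of [10] states that, with probability at least $1-N^{-A}$,
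$$\|f_{\hat\lambda^\varepsilon}-f_{\lambda^\varepsilon}\|_\Pi^2\lesssim\frac{d+A\log N}n+\varepsilon_J\Lambda_J,\tag{1.1}$$
$$\gamma_d(\hat\lambda^\varepsilon)\lesssim\Lambda_J+\log N\,\frac{d+A\log N}{n\varepsilon}.\tag{1.2}$$
The constants depend on the loss and on $\|\lambda^0\|_1$. If $\Lambda_J=0$, every $p\in(1,p_N]$ is allowed, and the extra factors $\log N$ in the threshold and in (1.2) disappear [10, Theorem 4]. Theorems 5 and 7 of that paper turn these bounds into bounds on $|\mathcal E(f_{\hat\lambda^\varepsilon})-\mathcal E(f_{\lambda^\varepsilon})|$.

Two questions are left open in [10, Section 2.3]: whether the restriction $p>1$ is needed, and whether the factor $\log N$ can be removed from the threshold.

The approach was extended to entropy penalization in [11] and is developed further in [12]. For the LASSO with fixed design and Gaussian noise, van de Geer [8, Corollary 8.2] bounds the squared random error by a multiple of $(d(J)+t)/n$. In the worst case over designs, her set $J$ must contain every coordinate whose population optimality constraint has slack below the order $\sqrt{\log N/n}$.

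We replace the division into relevant and irrelevant coordinates by a weight in $[0,1]$ for each coordinate. The sum of the weights bounds the random error for all $p\in[1,p_N]$, and it also appears in the lower bound.

Section 2 describes the results, and Section 3 localizes the problem. The main upper bound is proved in Section 4 and is applied to approximate sparsity in Section 5. Section 6 contains the lower bounds. The Gaussian inequality behind the upper bound is proved in the Appendix.

## 2. Overview and discussion of the results

### 2.1. Smoothed sparsity

Let $\phi(x):=\varepsilon|x|^p$ and $s_j:=-P(\ell'\bullet f_{\lambda^\varepsilon})h_j$. Optimality of $\lambda^\varepsilon$ means that $s_j\in\partial\phi(\lambda_j^\varepsilon)$ for all $j$. Define
$$\psi_j(x):=\phi(\lambda_j^\varepsilon+x)-\phi(\lambda_j^\varepsilon)-s_jx,$$
$$\psi_j^*(z):=\sup_x[zx-\psi_j(x)]=\phi^*(s_j+z)-\phi^*(s_j)-\lambda^\varepsilon_jz,$$
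where $\phi^*$ is the convex conjugate of $\phi$. Both $\psi_j$ and $\psi_j^*$ are convex, nonnegative and vanish at $0$. With $Z$ a standard normal variable, the *smoothed sparsity* is
$$\mathfrak d(\sigma,K):=\sum_{j=1}^N\mathbb E\Big[1\wedge\frac nK\,\psi_j^*\Big(\frac{\sigma Z}{\sqrt n}\Big)\Big],\qquad\mathfrak d(\sigma):=\mathfrak d(\sigma,1).$$
It is nondecreasing in $\sigma$ and nonincreasing in $K$. It depends on $P$ and on the dictionary only through $(\lambda^\varepsilon,s)$. For $p>1$, the vector $s$ is itself determined by $\lambda^\varepsilon$.

### 2.2. Upper bounds

Theorem 1 gives
$$\|f_{\hat\lambda^\varepsilon}-f_{\lambda^\varepsilon}\|_\Pi^2\lesssim\frac{\mathfrak d(\sigma)+t}n\tag{2.1}$$
with probability at least $1-e^{-t}$, where $\sigma$ and the constants depend on $\ell$ and $\|\lambda^0\|_1$. It requires $\varepsilon$ to exceed a multiple of either the right-hand side or $\sqrt{(\log N+t)/n}$.

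For $p=1$, one has $\mathfrak d(\sigma)\le\sum_j\exp\{-n(\varepsilon-|s_j|)^2/2\sigma^2\}$. A coordinate with slack $k/\sqrt n$ is therefore charged at most $e^{-k^2/2\sigma^2}$, however large $N$ is.

For $p=p_N$, $N$ at least a power of $n$, $\varepsilon\le1$ and fixed $A$, the results of Section 5 improve (1.1) and (1.2) in three ways.

- The quantity $U(J)$ disappears, and the bounds hold for all $J$ simultaneously.
- The threshold drops from at least $(\log N)^{3/2}/\sqrt n$ to $\log N/\sqrt n$.
- The term $\varepsilon_J\Lambda_J$ becomes $\Lambda_J\log N/(n\varepsilon)$. For every $\varepsilon$ allowed in (1.1), this is smaller by a factor of order at least $\log N$.

These statements concern the random error only. The approximation error $\mathcal E(f_{\lambda^\varepsilon})$ still depends on the geometry of the dictionary.

### 2.3. Optimality

Theorem 3 starts from an arbitrary pair $(\lambda,s)$ with $N^{-1}\le\|\lambda\|_1\le1$. In the range given in the abstract, it constructs a problem with this population solution whose squared random error is at least of order $\mathfrak d(\sigma_0)/n$, with $\sigma_0$ a numerical constant. We do not identify the best value of $\sigma$, and in general $\mathfrak d(\sigma_0)$ and $\mathfrak d(\sigma)$ need not be comparable. Above the threshold of Corollary 2, however, the two bounds agree up to a constant factor.

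Theorem 4 answers both questions of [10]. The factor $\log N$ in the threshold can be reduced to $\sqrt{\log N}$, and for (1.2) it can be reduced no further. When $p=1$, the vector $\lambda^\varepsilon$ can have a single nonzero coordinate while the squared random error is at least of order $n^{-3/4}$.

## 3. Preliminary bounds

We use the assumptions of [10] on the loss. The function $\ell(y,\cdot)$ is twice differentiable, $L_2:=\sup\ell''<\infty$, the functions $\ell(\cdot,0)$ and $\ell'(\cdot,0)$ are bounded, and $\ell''$ is bounded away from zero on $T\times[-a,a]$ for every $a>0$. Put
$$R:=6(1+\|\lambda^0\|_1),\qquad B:=1\vee\sup_{y,\,|u|\le R}|\ell'(y,u)|,$$
$$\tau:=1\wedge\tfrac12\inf_{y,\,|u|\le R}\ell''(y,u),\qquad K:=B^2/\tau\ge1 .$$
Since $2B\ge\ell'(y,R)-\ell'(y,-R)\ge4\tau R$, we have
$$\tau R\le B/2.\tag{3.1}$$

For $u\in\mathbb R^N$, let
$$\ell_u:=\ell\bullet f_{\lambda^\varepsilon+u}-\ell\bullet f_{\lambda^\varepsilon},\qquad Q(u):=P\ell_u+\langle s,u\rangle,\qquad\Psi(u):=\sum_j\psi_j(u_j).$$
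Taylor's formula gives $0\le Q(u)\le L_2\|f_u\|_\Pi^2/2$, and
$$F(\lambda^\varepsilon+u)-F(\lambda^\varepsilon)=Q(u)+\Psi(u).$$
Finally, set $\hat u:=\hat\lambda^\varepsilon-\lambda^\varepsilon$, $r_0:=\varepsilon R/6$ and
$$U_r:=\{u:Q(u)+\Psi(u)\le r\},\qquad\alpha_n(r):=\sup_{u\in U_r}(P-P_n)\ell_u .$$
Part (ii) of the next lemma is a standard convexity argument (see, e.g., [7]).

**Lemma 1.** (i) *If $u\in U_{r_0}$, then $\|\lambda^\varepsilon+u\|_1\le R$, $\|u\|_1\le2R$ and $Q(u)\ge\tau\|f_u\|_\Pi^2$.*

(ii) *If $\alpha_n(r)<r$, then $\hat u\in U_r$.*

(iii) *If $\varepsilon\ge54B\sqrt{(\log N+t)/n}$, then $\hat u\in U_{r_0}$ with probability at least $1-e^{-t}$.*

**Proof.** (i) Let $\lambda=\lambda^\varepsilon+u$. Since $F(\lambda)\le F(\lambda^0)+r_0$ and $\mathcal E(f_\lambda)\ge0$,
$$\|\lambda\|_p^p\le\|\lambda^0\|_p^p+R/6\le2(R/6)^p .$$
Hence $\|f_\lambda\|_\infty\le\|\lambda\|_1\le2eR/6\le R$. This applies also to $u=0$. The other two claims follow from the triangle inequality and Taylor's formula.

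(ii) If $\hat u\notin U_r$, some $u$ in the segment $[0,\hat u]$ satisfies $F(\lambda^\varepsilon+u)-F(\lambda^\varepsilon)=r$. By convexity, $F_n(\lambda^\varepsilon+u)\le F_n(\lambda^\varepsilon)$. Subtracting gives $(P-P_n)\ell_u\ge r$.

(iii) On $U_{r_0}$ we have $|\ell_u|\le B|f_u|\le2BR$. By (A.1) and the maximal inequality for $2N$ Rademacher averages,
$$\mathbb E\alpha_n(r_0)\le4BR\sqrt{2\log(2N)/n}\le8BR\sqrt{\log N/n}.$$
By the bounded difference inequality, with probability at least $1-e^{-t}$,
$$\alpha_n(r_0)\le8BR\sqrt{\frac{\log N}n}+4BR\sqrt{\frac t{2n}}<9BR\sqrt{\frac{\log N+t}n}\le r_0 .$$
Now apply (ii). □

## 4. Random error and excess risk bounds

**Theorem 1.** *Let $p\in[1,p_N]$, $t\ge1$ and*
$$r:=800K\,\frac{\mathfrak d(16B,K)+t}n .$$
*Suppose that $\varepsilon\ge r\wedge54B\sqrt{(\log N+t)/n}$. Then, with probability at least $1-e^{-t}$, we have $\|\hat\lambda^\varepsilon\|_1\le R$,*
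$$\tau\|f_{\hat\lambda^\varepsilon}-f_{\lambda^\varepsilon}\|_\Pi^2+\Psi(\hat u)\le F(\hat\lambda^\varepsilon)-F(\lambda^\varepsilon)\le r\wedge r_0\tag{4.1}$$
*and*
$$|\mathcal E(f_{\hat\lambda^\varepsilon})-\mathcal E(f_{\lambda^\varepsilon})|\le r+\sqrt{2L_2\,\mathcal E(f_{\lambda^\varepsilon})\,r/\tau}.\tag{4.2}$$

**Proof.** We first show that $\hat u\in U_{r\wedge r_0}$ with the stated probability. If $r>r_0$, then $r>\varepsilon$, so Lemma 1(iii) applies. Assume therefore that $r\le r_0$.

Let $G_n(f):=n^{-1}\sum_ig_if(X_i)$, where the $g_i$ are independent standard normal variables, independent of the data. Put
$$W:=\mathbb E\sup_{u\in U_r}G_n(f_u),\qquad \mathcal M:=\sup_{u\in\mathbb R^N}\big[16B\,G_n(f_u)-\tau\|f_u\|_{\Pi_n}^2-\Psi(u)\big].$$
The second quantity is an offset complexity in the sense of [14], with $\Psi$ included in the offset. Apply Lemma 2 of the Appendix conditionally on the data, with $x_j=n^{-1/2}(h_j(X_i))_{i\le n}$ and $\alpha=16B/\sqrt n$. Since $\alpha^2/2\tau=128K/n$, we get
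$$\mathbb E\mathcal M\le384K\,\mathfrak d(16B,K)/n.\tag{4.3}$$

By Lemma 1(i), every $u\in U_r$ satisfies $\tau\|f_u\|_\Pi^2+\Psi(u)\le r$. Hence
$$16B\,G_n(f_u)\le\mathcal M+r+\tau(P_n-P)f_u^2 .$$
By (3.1), the function $x\mapsto\tau x^2$ is $2B$-Lipschitz on $[-2R,2R]$. Taking suprema and expectations and using (A.1), we obtain
$$16BW\le\mathbb E\mathcal M+r+2\sqrt{2\pi}\,BW .$$
As $W$ is finite, another application of (A.1) gives
$$\mathbb E\alpha_n(r)\le\sqrt{2\pi}\,BW\le(\mathbb E\mathcal M+r)/4 .$$

For $u\in U_r$ we have $P\ell_u^2\le B^2r/\tau=Kr$ and $|\ell_u-P\ell_u|\le4BR\le2K$. By (A.2) and (4.3), with probability at least $1-e^{-t}$,
$$\alpha_n(r)\le2\mathbb E\alpha_n(r)+\sqrt{\frac{2Krt}n}+\frac{8Kt}{3n}\le\frac{\mathbb E\mathcal M}2+\frac{3r}4+\frac{5Kt}n<r .$$
Lemma 1(ii) yields $\hat u\in U_r$. In both cases, Lemma 1(i) now gives (4.1) and the bound on $\|\hat\lambda^\varepsilon\|_1$.

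To prove (4.2), note that the difference of the excess risks equals $Q(\hat u)-\langle s,\hat u\rangle$. For every real $x$,
$$0\le\mathcal E(f_{\lambda^\varepsilon+x\hat u})\le\mathcal E(f_{\lambda^\varepsilon})-x\langle s,\hat u\rangle+L_2x^2\|f_{\hat u}\|_\Pi^2/2 .$$
Therefore $\langle s,\hat u\rangle^2\le2L_2\mathcal E(f_{\lambda^\varepsilon})\|f_{\hat u}\|_\Pi^2$, and (4.2) follows from (4.1). □

**Corollary 1.** *Let $p=1$ and $\pi_j(\sigma):=\mathbb P\{\sigma|Z|>\sqrt n(\varepsilon-|s_j|)\}$. Then*
$$\tfrac12\sum_j\pi_j(\sigma)\le\mathfrak d(\sigma,K)\le\sum_j\pi_j(\sigma).$$
*Under the conditions of Theorem 1, with probability at least $1-e^{-t}$,*
$$\tau\|f_{\hat\lambda^\varepsilon}-f_{\lambda^\varepsilon}\|_\Pi^2+\sum_j(\varepsilon-|s_j|)|\hat\lambda_j^\varepsilon|\le\frac{800K}n\Big[t+\sum_j\exp\Big\{-\frac{n(\varepsilon-|s_j|)^2}{512B^2}\Big\}\Big].$$

**Proof.** Either $|s_j|=\varepsilon$ or $\lambda_j^\varepsilon=0$. In both cases $\psi_j(x)\ge(\varepsilon-|s_j|)|\lambda_j^\varepsilon+x|$, and $\psi_j^*(z)=0$ for $|z|\le\varepsilon-|s_j|$. Also, $\psi_j^*(z)=\infty$ when $|s_j+z|>\varepsilon$. This proves the first claim. The second follows from (4.1) and $\mathbb P\{|Z|>x\}\le e^{-x^2/2}$. □

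**Remarks.** 1. Suppose that $|s_j|\le\varepsilon/2$ outside a set of $d\ge1$ coordinates. Then $\mathfrak d(16B,K)\le2d$ as soon as $\varepsilon\ge46B\sqrt{\log(N/d)/n}$. If also $\varepsilon\ge800K(2d+t)/n$, the corollary gives the rate $(d+t)/n$.

2. With fixed design and Gaussian noise, the same method bounds the number of selected variables. Let $y=y_0+g$, with $g$ standard normal in $\mathbb R^n$, and let $\mathbf X$ have columns of Euclidean norm at most $1$. Let $\hat\beta$ be a minimizer of $\frac12|y-\mathbf X\beta|^2+\varepsilon\|\beta\|_1$ with smallest support, so that its active columns are linearly independent. Let $\beta^*$ be a minimizer for $g=0$. Put $s=\mathbf X^{\top}(y_0-\mathbf X\beta^*)$ and $u=\hat\beta-\beta^*$, and define $\Psi$ from $(\beta^*,s)$.

The expected rank of the active columns equals $\mathbb E\langle g,\mathbf Xu\rangle$ [21, Theorem 2]. Optimality gives $\langle g,\mathbf Xu\rangle\ge\frac12|\mathbf Xu|^2+\Psi(u)$. So $\delta\langle g,\mathbf Xu\rangle$ is at most the supremum in Lemma 2 with $\alpha=1+\delta$ and $\tau=1/2$. For $0<\delta\le1$ and every such design, this yields
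$$\mathbb E\,\#\operatorname{supp}\hat\beta\le\frac{12}\delta\sum_j\mathbb P\{(1+\delta)|Z|>\varepsilon-|s_j|\}.$$

## 5. Approximate sparsity

For $p>1$, smoothed sparsity can be estimated through $\gamma_d(\lambda^\varepsilon)$. The estimate involves the parameters
$$\bar\varepsilon:=(p-1)\varepsilon,\qquad\theta:=\frac1{\bar\varepsilon\sqrt n}.$$
As in [10], we assume in this section that $N\ge n^\beta$ for some $\beta>0$. The constants $C,C_0,D$ depend only on $\beta$.

**Theorem 2.** *Let $p\in(1,p_N]$, $t\ge1$ and $DB\sqrt{(\log N+t)/n}\le\varepsilon\le1$. Put $\eta:=\exp(C_0B^2\theta^2)-1$. Then Theorem 1 applies, and*
$$r\le C\min_{0\le d\le N}\Big[K\frac{d+t}n+\eta\,\bar\varepsilon\,\gamma_d(\lambda^\varepsilon)\Big].\tag{5.1}$$
*On the event of Theorem 1, for all $J$ simultaneously,*
$$\sum_{j\notin J}|\hat\lambda_j^\varepsilon-\lambda_j^\varepsilon|\le\Big(\frac14+C\eta\Big)\Lambda_J+CK\frac{d(J)+t}{n\bar\varepsilon}.\tag{5.2}$$
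*If $\Lambda_J=0$, then $\bar\varepsilon$ can be replaced by $\varepsilon$ in* (5.2).

**Proof.** Let $\kappa:=1+1/\beta$, so that $nN\le N^\kappa$, and let $a_0:=e^{-\kappa}/2$. Put $\sigma:=16B$ and $\rho:=\sigma/(p\varepsilon\sqrt n)$. Then $q\rho=\sigma\theta$.

We have $\phi^*(z)=\bar\varepsilon(|z|/p\varepsilon)^q$. Fix $j$ and let $a:=|s_j|/(p\varepsilon)$, so that $a^{q-1}=|\lambda_j^\varepsilon|$. Then $\psi_j^*(\sigma Z/\sqrt n)$ has the same law as $\bar\varepsilon H(\rho Z)$, where
$$H(z):=|a+z|^q-a^q-qa^{q-1}z.\tag{5.3}$$

Suppose first that $a<a_0$. Since $q\ge2$, we have $H''(-z)\le H''(z)$ for $z\ge0$. Hence, for $|z|\le a_0$,
$$H(z)\le H(|z|)\le(2a_0)^q\le N^{-\kappa}.$$
Also, $\mathbb P\{\rho|Z|>a_0\}\le1/N$ if $D$ is large. The $j$th term of $\mathfrak d(\sigma,K)$ is therefore at most $2/N$.

Suppose next that $a\ge a_0$. Gaussian hypercontractivity [17] gives
$$\mathbb E|a+\rho Z|^q\le\big(a^2+(q-1)\rho^2\big)^{q/2}\le a^q\exp\{\sigma^2\theta^2/2a^2\}.$$
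For $c>0$, the function $a\mapsto a(e^{c/a^2}-1)$ is decreasing, as its series expansion shows. With $C_0:=128/a_0^2$, we obtain
$$\mathbb EH(\rho Z)\le|\lambda_j^\varepsilon|\,a\big(e^{\sigma^2\theta^2/2a^2}-1\big)\le\eta|\lambda_j^\varepsilon| .$$
Bounding the terms with $j\in J$ by $1$, we conclude that, for every $J$,
$$\mathfrak d(16B,K)\le d(J)+2+n\eta\bar\varepsilon\Lambda_J/K.\tag{5.4}$$
This proves (5.1).

The derivative $\phi'$ is locally absolutely continuous, $\phi''(x)=p\bar\varepsilon|x|^{p-2}$ and $p\le2$. Hence
$$\psi_j(x)\ge\tfrac12\bar\varepsilon x^2(|\lambda_j^\varepsilon|+|x|)^{p-2}.$$
If $|x|>\frac14|\lambda_j^\varepsilon|\vee N^{-\kappa}$, the right-hand side is at least $\bar\varepsilon|x|^p/10\ge e^{-2\kappa}\bar\varepsilon|x|/10$, because $(p-1)\log N\le2$. So, for every $x$,
$$|x|\le\tfrac14|\lambda_j^\varepsilon|+N^{-\kappa}+10e^{2\kappa}\psi_j(x)/\bar\varepsilon .$$
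Take $x=\hat u_j$, sum over $j\notin J$, and use $\Psi(\hat u)\le r$ and (5.4). This gives (5.2).

If $\lambda_j^\varepsilon=0$, then $\psi_j(x)=\varepsilon|x|^p$, and so $|x|\le N^{-\kappa}+e^{2\kappa}\psi_j(x)/\varepsilon$. The last claim follows in the same way. □

For $\varepsilon\le1$, the case $\Lambda_J=0$ gives Theorem 4 of [10] with a threshold that involves neither $U(J)$ nor $d$. The next statement, together with (4.2), improves Theorems 6 and 7 of that paper.

**Corollary 2.** *Let $p\in(1,p_N]$, $t\ge1$ and*
$$\frac{DB}{\sqrt n}\Big(\frac1{p-1}\vee\sqrt{\log N+t}\Big)\le\varepsilon\le1 .$$
*With probability at least $1-e^{-t}$, the bounds* (4.1) *and* (4.2) *hold with*
$$r\le\frac Cn\min_d\Big[K(d+t)+\frac{B^2\gamma_d(\lambda^\varepsilon)}{\bar\varepsilon}\Big],\tag{5.5}$$
*and, for all $d$,*
$$\gamma_d(\hat\lambda^\varepsilon)\le\frac32\gamma_d(\lambda^\varepsilon)+CK\frac{d+t}{n\bar\varepsilon},\qquad\gamma_d(\lambda^\varepsilon)\le2\gamma_d(\hat\lambda^\varepsilon)+CK\frac{d+t}{n\bar\varepsilon}.$$

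**Proof.** Here $B\theta\le1/D$. For large $D$, we have $\eta\le2C_0B^2\theta^2$, which gives (5.5), and the coefficient of $\Lambda_J$ in (5.2) is at most $1/2$. Apply (5.2) first with $J$ the set of the $d$ largest coordinates of $\lambda^\varepsilon$ in absolute value, and then with the corresponding set for $\hat\lambda^\varepsilon$. □

## 6. Lower bounds

In this section $T=[-3,3]$, $\ell(y,u)=(y-u)^2/2$, and all constants are numerical. Both theorems use one construction. Its dictionary has a common component and orthogonal perturbations, as does the slow-rate example for the LASSO in [6, Example 2].

Suppose we are given:

- vectors $\lambda,s$ with $s_j\in\partial\phi(\lambda_j)$ and $s_1\ne0$;
- a number $b$ with $2\max_j|s_j|\le b\le1$;
- disjoint nonempty groups $J_1,\dots,J_M\subset\{2,\dots,N\}$ and signs $\nu_j=\pm1$.

Let $X=(x_1,\dots,x_M)$ consist of independent Rademacher variables, and put $x_0:=1$. Let $\zeta\in\{-1,1\}$ be independent of $X$, with mean $b$. Define
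$$h_j:=\frac{s_j}b+\frac{\nu_jx_i}2\quad(j\in J_i),\qquad h_j:=\frac{s_j}b\quad(\text{all other }j),\qquad Y:=f_\lambda(X)+\zeta .$$
Then $|h_j|\le1$ and $P\zeta h_j=s_j$. So $\lambda$ minimizes $F$, and we take $\lambda^\varepsilon=\lambda$. The regression function is $f_\lambda+b$, and therefore we can take
$$\lambda^0=\lambda+(b^2/s_1,0,\dots,0),\qquad\mathcal E(f_\lambda)=b^2/2.\tag{6.1}$$

Write $u=\hat u$, $v_0:=2\langle s,u\rangle/b$ and $v_i:=\sum_{j\in J_i}\nu_ju_j$. With $|\cdot|$ the Euclidean norm,
$$f_u=\tfrac12\sum_{i=0}^Mv_ix_i,\qquad\|f_u\|_\Pi^2=|v|^2/4 .$$
Optimality of $\hat\lambda^\varepsilon$ gives $z_j:=P_n(\zeta-f_u)h_j-s_j\in\partial\psi_j(u_j)$. Put $\omega:=P_n(\zeta-f_u)-b$ and $\xi_i:=P_n\zeta x_i$. Then
$$z_1=\frac{s_1}b\omega,\qquad z_j=\frac{s_j}b\omega+\frac{\nu_j}2(\xi_i-P_nf_ux_i)\quad(j\in J_i).\tag{6.2}$$
The variables $\xi_1,\dots,\xi_M$ are independent, and each is an average of $n$ independent Rademacher variables. By the standard lower bound on their tails (see, e.g., [16]), there is a constant $A_0\ge1$ such that
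$$\mathbb P\{\sqrt n\,\xi_i\ge x\}\ge e^{-A_0x^2},\qquad1\le x\le\sqrt n.\tag{6.3}$$

**Theorem 3.** *There are constants $\sigma_0,c,C>0$ with the following property. Let $p\in[1,p_N]$ and $C\sqrt{\log N/n}\le\varepsilon\le c$. Let $N^{-1}\le\|\lambda\|_1\le1$ and $s_j\in\partial\phi(\lambda_j)$ for all $j$. Compute $\mathfrak d$ from $(\lambda,s)$ and suppose that*
$$m_*:=\mathfrak d(\sigma_0)\wedge\varepsilon^{-1}\ge C\log N .$$
*Then there are a dictionary and a distribution with $\|\lambda^0\|_1\le C$ for which $\lambda$ is a population solution, $s$ is the associated vector, and*
$$\mathbb P\big\{\|f_{\hat\lambda^\varepsilon}-f_\lambda\|_\Pi^2\ge c\,m_*/n\big\}\ge1/2 .$$

**Proof.** *Choice of a noise level.* For integers $k\ge1$, put
$$w_{jk}:=1\wedge\max_\pm n\psi_j^*(\pm k/\sqrt n),\qquad W_k:=\sum_jw_{jk}\le N .$$
Splitting according to the events $\{k-1<\sigma_0|Z|\le k\}$ gives
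$$\mathfrak d(\sigma_0)\le\sum_{k\ge1}W_ke^{-(k-1)^2/2\sigma_0^2}.$$
So, for some $k$, the $k$th term is at least $2^{-k}\mathfrak d(\sigma_0)$. We take $\sigma_0$ so small that $2^{-k}e^{(k-1)^2/2\sigma_0^2}\ge k^2e^{36A_0k^2}$ for all $k\ge2$. With $c_1:=e^{-36A_0}/2$, the selected $k$ then satisfies
$$W_k\ge c_1k^2e^{36A_0k^2}\mathfrak d(\sigma_0).\tag{6.4}$$
For large $C$, this implies $W_k\ge4$ and $36k^2\le\log N\le n$.

*Choice of the dictionary.* Relabel the coordinates so that $|\lambda_1|$ is the largest. Then $|\lambda_1|\ge N^{-2}$, whence $|s_1|\ge e^{-4}\varepsilon$. Also $\max_j|s_j|\le2\varepsilon$. Take $b=\sqrt\varepsilon$. By (6.1), $\|\lambda^0\|_1\le1+e^4$, so $R$ and $B$ are bounded by constants.

Choose $\nu_j$ such that $n\psi_j^*(\nu_jk/\sqrt n)\ge w_{jk}$. Form the groups greedily, so that $1\le\sum_{j\in J_i}w_{jk}<2$ and the unused indices in $\{2,\dots,N\}$ have total weight less than $1$. Then $M\ge(W_k-2)/2\ge W_k/4$.

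*A good event.* Let $m:=\lfloor c_1m_*/16\rfloor$ and $l:=\lfloor c_2n/\log N\rfloor$, where $c_2$ is a small constant. For large $C$, we have $8\le m\le l$. Each of the following events has probability at least $7/8$.

(a) At least $2k^2m$ indices $i$ satisfy $\xi_i\ge6k/\sqrt n$. By (6.3) and (6.4), their number is binomial with mean at least $4k^2m$, so Chebyshev's inequality applies.

(b) $|P_n\zeta-b|\le3/\sqrt n$. This also follows from Chebyshev's inequality.

(c) $\|u\|_1\le2R$. This is Lemma 1 with $t=3$.

(d) $\|\sum_{i=0}^Ma_ix_i\|_{\Pi_n}\le\frac32|a|$ for every $a$ with at most $l$ nonzero coordinates. This is the upper restricted isometry bound for Rademacher matrices [1, Theorem 5.2]. The constant column is covered by multiplying the rows by independent signs.

We work on the intersection of these events. Arrange $v_1,\dots,v_M$ in decreasing order of absolute value, split them into blocks of size $l-1$, and attach $v_0$ to the first block. The Euclidean norms of the remaining blocks sum to at most $\|u\|_1/\sqrt{l-1}$. By (c) and (d),
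$$\|f_u\|_{\Pi_n}\le|v|+C_1\sqrt{\log N/n}.$$
If $\|f_u\|_{\Pi_n}^2\ge m/4n$, it follows that $|v|^2\ge m/16n$, since $m\ge16C_1^2\log N$ for large $C$.

*The remaining case.* Suppose that $\|f_u\|_{\Pi_n}^2<m/4n$. By (d) and duality, the sum of $(P_nf_ux_i)^2$ over any $m$ indices is at most $\frac94\|f_u\|^2_{\Pi_n}<m/n$. Hence fewer than $m$ indices have $|P_nf_ux_i|>n^{-1/2}$. By (b), for small $c$,
$$|s_j\omega/b|\le2\sqrt\varepsilon\,(3+\sqrt m/2)\,n^{-1/2}\le n^{-1/2}.$$
By (a) and (6.2), there are therefore at least $k^2m$ groups in which every index satisfies
$$\nu_jz_j\ge(3k-3/2)/\sqrt n\ge k/\sqrt n .$$

Since $z_j\in\partial\psi_j(u_j)$, we have $\psi_j^*(z_j)=z_ju_j-\psi_j(u_j)\le z_ju_j$. Convexity of $\psi_j^*$ now gives, in these groups,
$$\nu_ju_j\ge\frac{\psi_j^*(z_j)}{|z_j|}\ge\frac{\psi_j^*(\nu_jk/\sqrt n)}{k/\sqrt n}\ge\frac{w_{jk}}{k\sqrt n}.$$
Thus $v_i\ge1/(k\sqrt n)$ for at least $k^2m$ indices, and $|v|^2\ge m/n$. In both cases $\|f_u\|_\Pi^2\ge m/64n$. □

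**Remark.** Let $p>1$ and $\|\lambda\|_1\le1$. For $z\ge0$, the function (5.3) satisfies $H(z)\ge\frac12q(q-1)a^{q-2}z^2\ge\frac14q^2|\lambda_j|z^2$. Restricting the expectations to $\{Z\ge1\}$, we get
$$\mathfrak d(\sigma_0)\ge c\sum_j\big(1\wedge|\lambda_j|/\bar\varepsilon\big)=c\min_d\big[d+\gamma_d(\lambda)/\bar\varepsilon\big].$$
So, in the range of Theorem 3 and for $t\lesssim\log N$, the bound (5.5) is optimal up to a constant factor for each individual $\lambda$.

We now show that the factor $e^{C_0B^2\theta^2}$ in Theorem 2 reflects the actual behavior of the estimator. For $p=1$, set $\theta:=\infty$.

**Theorem 4.** *There are constants $c,C>0$ with the following property. Let $N\ge n\ge C$, $p\in[1,p_N]$, $\sqrt{\log N/n}\le\varepsilon\le1/4$ and $\theta\ge C$. Then there are a dictionary and a distribution such that $\|\lambda^0\|_1\le4$, the solution $\lambda^\varepsilon$ is unique,*
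$$\mathcal E(f_{\lambda^\varepsilon})\le8\varepsilon^2,\qquad\gamma_1(\lambda^\varepsilon)\le n^{-1/4}\exp\big\{-c\,\theta\,(\theta\wedge\sqrt{\log n})\big\},$$
*and, with probability at least $1/2$,*
$$\gamma_1(\hat\lambda^\varepsilon)\ge n^{-1/4},\qquad\|f_{\hat\lambda^\varepsilon}-f_{\lambda^\varepsilon}\|_\Pi^2\ge\tfrac14n^{-3/4},\qquad\mathcal E(f_{\hat\lambda^\varepsilon})\ge\tfrac18n^{-3/4}.$$

**Proof.** Put
$$k:=\frac{\theta\wedge\sqrt{\log n}}{200A_0},\qquad M:=\big\lceil2n^{1/4}e^{16A_0k^2}\big\rceil,\qquad\mu:=2n^{-1/2}e^{-k\theta/4}.$$
For large $C$, we have $k\ge1$, $M+1\le n^{1/3}$ and $\mu\le n^{-1/2}$. Since $16A_0k^2\le k\theta/12$, we also have $M\mu\le n^{-1/4}e^{-k\theta/12}$.

Let $\lambda=(1,\mu,\dots,\mu,0,\dots,0)$, with $\mu$ repeated $M$ times. For $j\le M+1$, take $s_j=p\varepsilon\lambda_j^{p-1}$, which is to be read as $s_j=\varepsilon$ when $p=1$. Take $s_j=0$ for the other indices. Use the construction with $b=2p\varepsilon$, $J_i=\{i+1\}$ and $\nu_j=1$. The functions $h_1,\dots,h_{M+1}$ are linearly independent and the others vanish, so $\lambda^\varepsilon=\lambda$ is unique. The remaining deterministic claims follow from (6.1) and $\gamma_1(\lambda)=M\mu$.

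Let $\delta:=2\sqrt{\log n/n}$. By Hoeffding's inequality, (6.3) and Chebyshev's inequality, the following hold together with probability at least $1/2$:

- $|(P_n-P)x_ix_{i'}|\le\delta$ and $|(P_n-P)\zeta x_i|\le\delta$ for all $0\le i,i'\le M$;
- at least $n^{1/4}$ indices $i\ge1$ satisfy $\xi_i\ge4k/\sqrt n$.

Since $z_ju_j\ge0$ for all $j$, summation gives $\|f_u\|_{\Pi_n}^2\le(P_n-P)\zeta f_u$. As $M\delta\le1/2$, this implies $|v|^2/8\le\delta\|v\|_1/2$. By the Cauchy–Schwarz inequality,
$$\|v\|_1\le4(M+1)\delta\le8n^{-1/6}\sqrt{\log n}.$$
For large $n$, it follows that
$$|P_nf_ux_i-v_i/2|\le\delta\|v\|_1/2\le\tfrac12n^{-1/2}.$$
Next, $v_0=u_1+\sum_{i\ge1}(s_{i+1}/s_1)v_i$, so $|u_1|\le\|v\|_1\le1/8$. Using $\bar\varepsilon\le n^{-1/2}$, we get
$$|s_j\omega/b|\le|z_1|=|\phi'(1+u_1)-\phi'(1)|\le4\bar\varepsilon|u_1|\le\tfrac12n^{-1/2}.$$

Take $i\ge1$ with $\xi_i\ge4k/\sqrt n$, put $j=i+1$, and suppose that $u_j=v_i<n^{-1/2}$. Then (6.2) gives $z_j\ge(2k-1)/\sqrt n\ge k/\sqrt n$. For $p=1$, this contradicts $s_j+z_j\le\varepsilon$. For $p>1$, since $k\le\varepsilon\sqrt n$, it gives
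$$\hat\lambda_j^\varepsilon=\mu\Big(1+\frac{z_j}{s_j}\Big)^{1/(p-1)}\ge\mu\Big(1+\frac k{2\varepsilon\sqrt n}\Big)^{1/(p-1)}\ge\mu e^{k\theta/4}=\frac2{\sqrt n}.$$
This contradicts $\hat\lambda_j^\varepsilon=\mu+u_j<2n^{-1/2}$.

Hence at least $n^{1/4}$ of $v_1,\dots,v_M$ are at least $n^{-1/2}$. The largest coordinate of $\hat\lambda^\varepsilon$ in absolute value is the first, so $\gamma_1(\hat\lambda^\varepsilon)\ge n^{-1/4}$. Finally, both $\|f_u\|_\Pi^2$ and $2\mathcal E(f_{\hat\lambda^\varepsilon})=\|f_u-b\|_\Pi^2$ are at least $\frac14\sum_{i\ge1}v_i^2$. □

**Remarks.** Take $N=n\to\infty$ and $J=\{1\}$, and keep $A$ fixed.

1. Let $p=p_N$ and $\sqrt{\log N/n}\le\varepsilon=o(\log N/\sqrt n)$. Then $\theta\to\infty$, and the right-hand side of (1.2) is $o(n^{-1/4})$. So (1.2) fails, whatever its constants. By Corollary 2, the threshold for this inequality is of order exactly $\log N/\sqrt n$.

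2. Let $\varepsilon=D\sqrt{\log N/n}$ with any fixed $D\ge1$, and let $p\in[1,p_N]$. Then $\Lambda_J\le n^{-1/4-c'}$ for some $c'=c'(D)>0$, and $\mathcal E(f_{\lambda^\varepsilon})=O(\log n/n)$. At this level of regularization, (1.1), (1.2) and the excess risk bound of [10, Theorem 7] would all be violated by a power of $n$.

3. For $p=1$, we have $\lambda^\varepsilon=(1,0,\dots,0)$. Hence Theorems 4 and 5 of [10] do not extend to the LASSO. Corollary 1 shows that counting the nearly active constraints supplies the missing information.

## Appendix. A bound on Gaussian processes and other auxiliary results

We use two standard facts. Let $R_n$ be defined as $G_n$, with Rademacher variables in place of the $g_i$. Suppose that $\varphi(x,y,\cdot)$ is $L$-Lipschitz on an interval containing the values $f(x)$, $f\in\mathcal F$. Symmetrization, contraction without absolute values, and the comparison of Rademacher and Gaussian averages [13, Chapters 4 and 6] give, for either choice of sign,
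$$\mathbb E\sup_{f\in\mathcal F}\pm(P_n-P)\varphi(\cdot,\cdot,f)\le2L\,\mathbb E\sup_{f\in\mathcal F}R_n(f)\le\sqrt{2\pi}\,L\,\mathbb E\sup_{f\in\mathcal F}G_n(f).\tag{A.1}$$

Let $\Xi=\sup_{g\in\mathcal G}(P-P_n)g$ for a separable class $\mathcal G$ with $|g-Pg|\le b$ and $\operatorname{Var}g\le v$. Bousquet's inequality [4] states that, with probability at least $1-e^{-t}$,
$$\Xi\le\mathbb E\Xi+\sqrt{\frac{2t(v+2b\mathbb E\Xi)}n}+\frac{bt}{3n}\le2\mathbb E\Xi+\sqrt{\frac{2vt}n}+\frac{4bt}{3n}.\tag{A.2}$$

The idea of the next lemma comes from discrepancy theory. There, Šidák's inequality bounds the Gaussian measure of an intersection of slabs [9], and a sum of Gaussian tails measures the cost of the constraints [15]. Rothvoss [18] combines this with concentration and with restriction to a subspace to bound the distance from a Gaussian vector to the intersection. See also [5] for a correlation inequality for expected squared distances to convex sets. We replace the slabs by convex functions and use the link between transportation and infimum convolution, as in [3].

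**Lemma 2.** *Let $\mathbf X$ have columns $x_1,\dots,x_N\in\mathbb R^n$ with $|x_j|\le1$, and let $g$ be standard normal in $\mathbb R^n$. Let $\psi_j:\mathbb R\to[0,\infty)$ be convex with $\psi_j(0)=0$. Then, for all $\alpha,\tau>0$,*
$$\mathbb E\sup_{u\in\mathbb R^N}\Big[\alpha\langle g,\mathbf Xu\rangle-\tau|\mathbf Xu|^2-\sum_j\psi_j(u_j)\Big]\le3\sum_j\mathbb E\Big[\frac{\alpha^2}{2\tau}\wedge\psi_j^*(\alpha Z)\Big].$$

**Proof.** Substitute $u=(\alpha/2\tau)u'$ and divide by $\alpha^2/2\tau$. This replaces $\psi_j^*(z)$ by $(2\tau/\alpha^2)\psi_j^*(\alpha z)$ and reduces the claim to the case $\alpha=1$, $\tau=1/2$. Denote the supremum by $\mathcal M(g)$.

The function $\chi_j(x):=\psi_j^*(x)\vee\psi_j^*(-x)$ is even, lower semicontinuous and nondecreasing in $|x|$. Put
$$a_j:=\mathbb E\big[1-e^{-\chi_j(Z)}\big]\le2\,\mathbb E\big[1\wedge\psi_j^*(Z)\big].$$
Let $J:=\{j:a_j>1/2\}$, and let $V$ be the orthogonal complement of $\{x_j:j\in J\}$. Write $\mu$ for the standard Gaussian measure on $V$, and set $\chi(z):=\sum_{j\notin J}\chi_j(\langle x_j,z\rangle)$.

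For any $z\in V$, the expression under the supremum equals
$$\langle g-z,\mathbf Xu\rangle-\tfrac12|\mathbf Xu|^2+\sum_j\big[\langle x_j,z\rangle u_j-\psi_j(u_j)\big].$$
Consequently,
$$\mathcal M(g)\le\tfrac12|g-z|^2+\chi(z),\qquad z\in V.\tag{A.3}$$

Šidák's inequality [19] states that $\mathbb P\{|\xi_j|\le c_j\text{ for all }j\}\ge\prod_j\mathbb P\{|\xi_j|\le c_j\}$ for every centered Gaussian vector $(\xi_j)$. Each function $e^{-\chi_j}$ is a mixture of indicators of symmetric intervals, and $\langle x_j,z\rangle$ has variance at most $1$ under $\mu$. Hence
$$I:=\int e^{-\chi}\,d\mu\ge\prod_{j\notin J}(1-a_j)\ge\exp\Big\{-\frac32\sum_{j\notin J}a_j\Big\}.$$

Let $d\nu:=I^{-1}e^{-\chi}d\mu$. Talagrand's transportation inequality [20] provides a coupling of $P_Vg$ with a vector $z$ of law $\nu$ such that
$$\tfrac12\mathbb E|P_Vg-z|^2\le\int\log\frac{d\nu}{d\mu}\,d\nu=-\log I-\mathbb E\chi(z).$$
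The last expectation is finite because $xe^{-x}$ is bounded on $[0,\infty)$. Using this $z$ in (A.3), we obtain
$$\mathbb E\mathcal M(g)\le\tfrac12\dim V^\perp-\log I\le\tfrac12\#J+\frac32\sum_{j\notin J}a_j\le\frac32\sum_ja_j,$$
which proves the lemma. □
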